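# Differentially private synthetic anonymized histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

The anonymized histogram of a sample suffices for every inference that ignores the names of the symbols. Releasing it with differential privacy costs an error of order $\sqrt n$ for $n$ records, which only very stable estimators tolerate. We show that the error becomes a constant, under pure differential privacy, when the target is the anonymized histogram of a random subsample, even one that keeps 99% of the records. We deduce that $\Theta(n+n/(\alpha(e^\epsilon-1)))$ samples are necessary and sufficient for an $\epsilon$-private release within total variation $\alpha$ of the anonymized histogram of $n$ genuine samples, whatever the alphabet size. Thus, at any fixed privacy level, one release makes all symmetric estimators and tests private simultaneously, with a constant factor more samples. For small $\epsilon$, we determine up to a logarithm how much such a universal release must lose against task-specific private algorithms. For joint histograms of $d$ samples, we show that the cost is $\tilde\Theta(n^{2d/(d+1)}/\epsilon)$.

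## 1 Introduction

A dataset is a collection of records, each carrying a label. Its *anonymized histogram* lists how often the labels occur, without naming them. For instance, the records $a,b,a,c,a,b$ give the multiset $\{3,2,1\}$. The same object is called a profile, a fingerprint or a frequency list.

Private release of anonymized histograms was first studied for degree distributions [1] and password lists [2]. Suresh [3] gave a near-optimal mechanism and proposed a broader use. The anonymized histogram contains everything that a sample says about the *symmetric* properties of a distribution, such as entropy and support size. One private release might therefore serve for all of them.

The obstacle is that a private release must move about $\sqrt n$ records in the worst case. This is at least the sampling error of a regular estimator, and it yields no guarantee for a procedure that is not known to be stable. However, inference does not need the histogram of the given sample. A random subsample is also a genuine sample, and we show that its histogram can be released almost exactly.

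**Constant error**: At any fixed sampling rate and privacy level, it suffices to move $O(1)$ records of the subsample in expectation. At a small constant rate, it usually suffices to move none.

**All symmetric inference at once**: Every procedure based on the anonymized histogram can be run on one private release, and keeps its non-private guarantee. No stability assumption is needed.

**The price of universality**: For small $\epsilon$ and large samples, one release for all tasks needs a factor $\tilde\Theta(\epsilon^{-1/2})$ more data than private algorithms designed for each task separately.

## 2 Differential privacy

### 2.1 Definitions

A mechanism $M$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr(M(x)\in S)\le e^\epsilon\Pr(M(x')\in S)$ for all events $S$ and all neighbors $x,x'$ [4]. For histograms (Section 3.1), neighbors differ by adding or removing a record. For samples of a public size (Sections 3.2 and 3.3), they differ by replacing a record. An $\epsilon/2$-DP mechanism in the first sense is $\epsilon$-DP in the second.

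We use two standard facts.

* **Group privacy**: inputs $g$ steps apart give probabilities within a factor $e^{g\epsilon}$.
* **Amplification** [5]: an $\epsilon_0$-DP mechanism run on a secret subsample of rate $\gamma$ is $\log(1+\gamma(e^{\epsilon_0}-1))$-DP. For add/remove neighbors, records are kept independently. For replacement neighbors, the subsample is a uniform subset of fixed size.

Logarithms are natural, and $\lesssim$ hides absolute constants.

### 2.2 Distance measure

Let $h_{(1)}\ge h_{(2)}\ge\cdots$ be the counts of $h$, padded with zeros, and let $|h|$ be their sum. Let $\Phi(h)$ be the vector of cumulative prevalences, whose $r$-th entry is the number of counts that are at least $r$. As in [3, 6], we use
$$\ell_1(h,h')=\sum_i|h_{(i)}-h'_{(i)}|=\|\Phi(h)-\Phi(h')\|_1 .$$
Both sums count the cells in the symmetric difference of the two Young diagrams. Neighboring histograms are those at distance one. We often use the fact that sorting two vectors does not increase their $\ell_1$ distance.

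Let $S_\lambda(h)$ be the histogram obtained by keeping each record of $h$ independently with probability $\lambda$. Let $h(X^n)$ be the anonymized histogram of $n$ independent samples from a discrete distribution $p$.

## 3 Previous and new results

### 3.1 Anonymized histogram estimation

**Previous results**: For $|h|=n$ and $1/n\lesssim\epsilon\le1$, the mechanism PrivHist [3] has expected error $O(\sqrt{(n/\epsilon)\log(2/\epsilon)})$. Manurangsi [6], improving [7], proved this optimal, and obtained the optimal bound $O(\sqrt ne^{-\epsilon})$ for $\epsilon\ge1$. Ghazi et al. [8] achieved $\tilde O_\epsilon(\sqrt n)$ in the shuffle and pan-private models.

It is known that sampling protects labels with large counts, except with a small probability $\delta$ [9, 10]. Bell et al. [11] made anonymized histograms $(\epsilon,\delta)$-DP by inserting dummy and duplicate records. The work closest to ours is Nebula [12]. It samples at a rate of at most $1-e^{-\epsilon}$ and inserts on the order of $\epsilon^{-1}\log^3(1/\delta)$ dummy records to protect the small counts. We share its idea of letting sampling protect large counts and noise protect small ones. Its guarantee needs $\delta>0$, and its output is almost never an unaltered subsample.

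**New results**: Our mechanism SubHist satisfies pure DP at every sampling rate.

**Theorem 1** (Appendices A and B). *Let $\lambda\in(0,1)$, $\epsilon>0$ and $u=\lambda/(e^\epsilon-1)$. SubHist draws a secret subsample $Y=S_\lambda(h)$ and releases an $\epsilon$-DP histogram $H$ such that, for every $h$,*
$$\mathbb E\,\ell_1(H,Y)\lesssim\frac{u+u^2\log^2(2+u)}{1-\lambda}.$$

The bound depends on neither the number of records nor the number of labels. It also bounds $\Pr(H\ne Y)$. It is optimal up to a constant when $u\le1$, and up to the logarithmic factor otherwise.

**Theorem 2** (Appendix C). *Let $M$ be $\epsilon$-DP. Suppose that for every $h$, some coupling has $\mathbb E\,\ell_1(M(h),S_\lambda(h))\le W$. Then $W\gtrsim(u+u^2)/(1-\lambda)$.*

For constant $\epsilon$, the classical bound is one point on this trade-off. If $|h|\le n$ and $\lambda=1-n^{-1/2}$, then $H$ is within expected distance $O(\sqrt n)$ of $h$ itself.

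### 3.2 Symmetric inference on discrete distributions

A *symmetric task* specifies an alphabet size $k$ and, for each $p$ on $[k]$, a set of acceptable answers that does not change when $p$ is permuted. An algorithm solves the task with probability $s$ if, for every $p$, its answer is acceptable with probability at least $s$.

**Previous results**: Acharya et al. [13] privatize individual estimators by adding Laplace noise. A single yes/no test can be privatized with a factor $O(1/\epsilon)$ more samples [14]. Both methods spend the privacy budget on one question. The release of [3] serves all linear estimators with small Lipschitz constant, at a higher cost than [13]. That paper gives no guarantee for linear programming estimators [15] or profile maximum likelihood [16, 17], and says so explicitly.

Private sampling *with* labels was studied in [18, 19]. There, even one output sample within total variation $\alpha$ needs $\Omega(k/(\alpha\epsilon))$ input samples [18].

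**New results**: Without labels, the alphabet size plays no role. Let $N^*(n,\alpha,\epsilon)$ be the least $N$ for which some $\epsilon$-DP mechanism satisfies $d_{\rm TV}(M(X^N),h(X^n))\le\alpha$ for every discrete $p$.

**Theorem 3** (Appendix D). *For all $n\ge2$, $0<\alpha\le1/10$ and $\epsilon>0$,*
$$N^*(n,\alpha,\epsilon)=\Theta\Big(n+\frac{n}{\alpha(e^\epsilon-1)}\Big).$$
*The lower bound already holds for distributions on two symbols.*

The mechanism has a stronger property. On any fixed dataset, with probability $1-\alpha$ it releases the exact anonymized histogram of $n$ uniformly chosen records.

**Corollary 1** (Appendix D). *Suppose a symmetric task can be solved non-privately with probability $s$ from $n$ samples. Then it can be solved with probability $s-\alpha$ from the release of Theorem 3, which does not depend on the task. The joint law of any collection of statistics of $h(X^n)$ is reproduced within total variation $\alpha$.*

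This covers the estimators of [15, 16, 17], as well as tests, confidence sets and adaptively chosen analyses. For stable estimators, the factor $1/\epsilon$ in the sample size can be traded for a few altered samples.

**Corollary 2** (Appendix D). *For $\epsilon\le1$ and $p$ on $[k]$, an $\epsilon$-DP release computed from $4n$ samples yields a sequence in $[k]^n$ with the following property. It can be coupled with $n$ independent samples from a uniformly permuted $p$ so that, outside an event of probability $e^{-n/4}$, the expected number of differing entries is $O(\epsilon^{-2}\log^2(2/\epsilon))$.*

A symmetric estimator of sensitivity $\Delta$ thus incurs extra error $\tilde O(\Delta/\epsilon^2)$, compared with $\tilde O(\Delta\sqrt{n/\epsilon})$ in [3]. For constant $\epsilon$, this matches the cost of adding Laplace noise to that estimator alone.

For small $\epsilon$, universality has a price. Call a mechanism *$(n,\epsilon)$-universal* if it is $\epsilon$-DP and the following holds. Whenever some $\epsilon$-DP algorithm solves a symmetric task with probability $0.9$ from $n$ samples, some post-processing of the mechanism solves it with probability $0.8$. Let $N_{\rm univ}$ be the least number of samples used by such a mechanism.

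**Theorem 4** (Appendix E). *Let $\epsilon\le1$, let $n\epsilon$ exceed a sufficiently large constant, and put $\Lambda=\min(\epsilon^{-1/2},n\epsilon)$. Then*
$$n\Lambda\lesssim N_{\rm univ}\lesssim n\Lambda\log(2/\epsilon).$$

### 3.3 Several distributions

Given samples from $d$ distributions on one alphabet, each label has a vector of $d$ counts. The *joint anonymized histogram* is the multiset of the nonzero vectors. It is the statistic used to estimate distances between distributions. The linear cost in Theorem 3 turns out to be special to $d=1$.

**Theorem 5** (Appendix F). *Fix $d\ge2$, and let $\epsilon\le1$ and $n$ be large. Consider $\epsilon$-DP releases that, for all $d$-tuples of distributions, are within total variation $1/100$ of the joint anonymized histogram of $n$ samples from each. The number of samples needed from each distribution is $n^{2d/(d+1)}/\epsilon$, up to factors polylogarithmic in $n$.*

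We make no efficiency claim for the mechanism in Theorem 5. We have not optimized any constants.

## 4 SubHist

### 4.1 Approach

**Sampling alone fails**: A label with $m$ records may keep all of them, which is impossible if it has only $m-1$. But this event is exponentially unlikely in $m$. Since labels are hidden, it can be explained equally well by a fake label. One family of fakes provides this explanation for all real labels at once.

**Three fake records suffice**: The following special case shows the idea. Its fakes form a random integer partition with independent geometric multiplicities, as in [20].

**Proposition 1.** *Take $S_{1/17}(h)$. Independently for each $r\ge1$, add $M_r$ fake labels of count $r$, where $\Pr(M_r=j)\propto2^{-rj}$ for $j\ge0$. The resulting histogram is $(\log3)$-DP. The expected number of fake records is $\sum_r r/(2^r-1)<3$.*

*Proof.* Fix an output $y$ and a label whose count is $m-1$ or $m$. Let $a_r$ be the probability of $y$ given that this label keeps $r$ records. Replacing the label by one more fake of count $r$ shows that $a_r\le2^ra_0$. With count $m$, the probability of $y$ is $(16/17)^mF_m$, where
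$$F_m=\sum_r\binom mr16^{-r}a_r .$$
Clearly $F_m\ge F_{m-1}\ge a_0$. We have $\binom mr\le2\binom{m-1}r$ for $r\le m/2$, and $\binom mr\le4^r$ for $r>m/2$. Hence $F_m\le2F_{m-1}+a_0\sum_{r\ge1}2^{-r}\le3F_{m-1}$. The ratio of the two probabilities therefore lies in $[16/17,3]$. ∎

**From fake labels to moves**: At higher sampling rates, whole fake labels are too expensive. We instead use *moves* $e=(r,s)$, with $0\le r<s$, which turn a count $r$ into a count $s$. Such a move adds to $\Phi$ the indicator vector $I_e=I_{r,s}$ of $\{r+1,\dots,s\}$.

Each permitted move has a parameter $q_e\in(0,1)$. It is applied $G_e$ times, where the $G_e$ are independent two-sided geometric variables [21] with $\Pr(G_e=j)\propto q_e^{|j|}$ for $j\in\mathbb Z$. The noise is
$$Z=\sum_eG_eI_e .$$
Both families below have $\sum_eq_e<\infty$, so almost surely only finitely many terms are nonzero. Both depend on a parameter $\eta\in(0,1/2]$.

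### 4.2 Low privacy regime

When $u$ is small, we permit every move. For $\kappa\le1/2$, we set
$$q_{r,s}=\kappa\,e^{-\eta r/32}(s-r)^{-3}.\tag{1}$$
The exponential factor essentially confines the noise to counts $O(1/\eta)$. Larger counts are likely to lose many records to sampling, which hides them.

### 4.3 High privacy regime

When $u$ is large, the noise must blur each count over the range of its sampling fluctuations. For small $\tau>0$, put
$$\omega(t)=1+\sqrt{\eta t}+\tau\eta t .$$
Let $t_0=0$. Let $w_j$ be the largest power of two not exceeding $\omega(t_j)$, and set $t_{j+1}=t_j+w_j$ and $L_j=1+\log_2w_j$.

Within each block $(t_j,t_{j+1}]$ we use a binary tree, as in continual counting [22, 23]. The permitted moves $(r,s)$ are the intervals $(r,s]$ obtained by repeatedly halving the block, including the block itself. They all have parameter
$$q_e=\exp(-\tau w_j/L_j).\tag{2}$$

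> **Algorithm SubHist**
>
> **Input**: histogram $h$, sampling rate $\lambda$, privacy cost $\epsilon$.
>
> **Parameters**: $u=\lambda/(e^\epsilon-1)$, $\eta=\min(1-\lambda,1/2)$, and the constants $C_1,C_2,\tau_0$ of Lemmas 2 and 3.
>
> 1. Draw $Y=S_\lambda(h)$.
> 2. If $u\le1/(4C_1)$, draw $Z$ using (1) with $\kappa=2C_1u$. Otherwise draw $Z$ using (2) with $\tau=\min(\tau_0,1/(2C_2u))$.
> 3. Let $V=\Phi(Y)+Z$.
> 4. Replace the negative entries of $V$ by zero and sort in decreasing order. Output the histogram $H$ with these cumulative prevalences.

The noise does not depend on the data, so it can be drawn in advance. What remains is one pass over the records and one sort.

# Appendix

## A Privacy analysis of SubHist

### A.1 Reduction to one label

Until Section A.4, the sampling rate is $1-\eta$. View the permitted moves as the edges of a graph on $\{0,1,2,\dots\}$, with lengths $\log(1/q_e)$. For both families the graph is connected. Let $\rho$ be its shortest-path metric.

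For $m\ge1$, put $\mu=\eta m$, $D\sim{\rm Bin}(m,\eta)$ and $D'\sim1+{\rm Bin}(m-1,\eta)$. These can be coupled so that $D\le D'\le D+1$, and they satisfy
$$\Pr(D'=j)=\frac j\mu\Pr(D=j).\tag{3}$$
Call a positive function $b$ on $\{0,\dots,m\}$ *admissible* if $|\log b(j)-\log b(j')|\le\rho(m-j,m-j')$ for all $j,j'$.

**Lemma 1.** *If $e^{-\epsilon_0}\le\mathbb Eb(D')/\mathbb Eb(D)\le e^{\epsilon_0}$ for every $m$ and every admissible $b$, then $V$ is $\epsilon_0$-DP.*

*Proof.* Neighboring histograms differ in one label, whose count is $m$ or $m-1$. After sampling, its count is distributed as $m-D$ or $m-D'$, respectively. Let $R$ be $Z$ plus the contribution of all other labels to $\Phi(Y)$. Then $R$ is independent of the sampled count and has the same law under both inputs.

Fix an output $v$, and put $a_r=\Pr(R+I_{0,r}=v)$, with $I_{0,0}=0$. For a permitted move $e=(r,s)$ we have $I_{0,s}=I_{0,r}+I_e$. The laws of $G_e$ and $G_e+1$ agree within a factor $1/q_e$, and hence so do $a_r$ and $a_s$.

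So either all $a_r$ vanish, or $b(j)=a_{m-j}$ is admissible. The two probabilities of $v$ are $\mathbb Eb(D)$ and $\mathbb Eb(D')$. ∎

### A.2 Low privacy regime

**Lemma 2.** *With the noise (1), $V$ is $\log(C_1/\kappa)$-DP for an absolute constant $C_1$.*

*Proof.* Let $b$ be admissible. The direct move between $m-j$ and $m-j'$ gives
$$b(j')\ge\kappa e^{-\mu/32}(1+j+j')^{-3}\,b(j).$$
Let $(D_1,D_2)$ be either $(D,D')$ or $(D',D)$. Since $\mathbb ED_2\le\mu+1$, Jensen's inequality gives, for every $j$,
$$b(j)\le\kappa^{-1}e^{\mu/32}(2+\mu+j)^3\,\mathbb Eb(D_2).$$
On $J=[\mu/2,2\mu]$, the laws of $D_1$ and $D_2$ agree within a factor two, by (3). Therefore
$$\frac{\mathbb Eb(D_1)}{\mathbb Eb(D_2)}\le2+\kappa^{-1}e^{\mu/32}\,\mathbb E\big[(2+\mu+D_1)^3\mathbf 1_{D_1\notin J}\big].$$

Chernoff's bound gives $\Pr(D<\mu/2)\le e^{-\mu/8}$. Also, $\Pr(D+1>2\mu)\le\mathbb E\,2^{D+1-2\mu}\le2(e/4)^\mu$. Hence $\Pr(D_1\notin J)\le3e^{-\mu/8}$.

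Finally, $\mathbb E(2+\mu+D_1)^6\lesssim(1+\mu)^6$. By Cauchy–Schwarz, the ratio is at most
$$2+O\big(\kappa^{-1}(1+\mu)^3e^{\mu/32-\mu/16}\big)=O(1/\kappa).\qquad∎$$

### A.3 High privacy regime

**Lemma 3.** *There are absolute constants $\tau_0\le1/10$ and $C_2$ such that, with the noise (2) and $\tau\le\tau_0$, $V$ is $\log(1+C_2\tau)$-DP.*

*Proof.* Every point of $[t_j,t_{j+1}]$ is joined to $t_j$ by at most $L_j$ moves of that block, so it is within distance $\tau w_j$ of $t_j$. Let $r\le s\le m$, with $r\in[t_i,t_{i+1})$ and $s\in[t_j,t_{j+1})$. The path through $t_i,t_{i+1},\dots,t_j$ gives
$$\rho(r,s)\le\tau(w_i+t_j-t_i+w_j)\le\tau(s-r)+3\tau(1+\sqrt\mu+\tau\mu),\tag{4}$$
because $t_j-t_i\le s-r+w_i$ and $w_i,w_j\le\omega(m)$.

Let $b$ be admissible, scaled so that $b(\lfloor\mu\rfloor)=1$. For small $\tau_0$, it suffices to prove
$$\Big|\frac{\mathbb Eb(D')}{\mathbb Eb(D)}-1\Big|=\frac{|\mathbb E[(D-\mu)b(D)]|}{\mu\,\mathbb Eb(D)}\lesssim\tau,\tag{5}$$
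where the equality follows from (3).

**Case 1: $\mu<1$.** Here $b(0)=1$, and (4) gives $|\log b(j)|\le10\tau j$. Thus $|b(j)-1|\le10\tau e^j$. Since $\mathbb Ee^{D+1}\lesssim1$, both $\mathbb Eb(D)$ and $\mathbb Eb(D')$ equal $1+O(\tau)$. This proves (5).

For $\mu\ge1$, put $\theta=\tau\sqrt\mu$ and $U=|D-\mu|/\sqrt\mu$. Then $\mathbb EU\le1$, and (4) gives
$$|\log b(D)|\le\theta U+7\theta+3\theta^2 .$$
Moreover, $\mathbb Ee^{t(D-\mu)}\le\exp(\mu(e^t-1-t))\le e^{2\mu t^2}$ for $|t|\le2$. It follows that
$$\mathbb Ee^{tU}\le2e^{2t^2}\quad\text{for }0\le t\le2\sqrt\mu .$$

**Case 2: $\mu\ge1$ and $\theta\le1$.** Now $|\log b(D)|\le\theta(U+10)$. Hence $\mathbb Eb(D)\ge e^{-11}$ by Jensen's inequality, and $|b(D)-1|\le\theta e^{U+10}$. Since $\mathbb ED=\mu$,
$$|\mathbb E[(D-\mu)b(D)]|=|\mathbb E[(D-\mu)(b(D)-1)]|\le e^{10}\theta\sqrt\mu\;\mathbb Ee^{2U}\lesssim\tau\mu .$$

**Case 3: $\theta>1$.** Now $|\log b(D)|\le\theta U+10\theta^2$, so $\mathbb Eb(D)\ge e^{-11\theta^2}$. Let $\tilde{\mathbb E}$ denote expectation under the law of $D$ reweighted by $b$. By Jensen's inequality,
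$$e^{\theta\tilde{\mathbb E}U}\le\frac{\mathbb E[b(D)e^{\theta U}]}{\mathbb Eb(D)}\le e^{21\theta^2}\,\mathbb Ee^{2\theta U}\le e^{30\theta^2}.$$
So the ratio in (5) is at most $\tilde{\mathbb E}U/\sqrt\mu\le30\tau$. ∎

### A.4 Privacy in Theorem 1

Sampling at rate $\lambda$ is the same as sampling at rate $\gamma=\lambda/(1-\eta)\le2\lambda$ and then at rate $1-\eta$. With the parameters of step 2, Lemmas 2 and 3 show that the second stage followed by the noise is $\epsilon_0$-DP, where $e^{\epsilon_0}-1\le1/(2u)$. Since $\gamma/(2u)\le e^\epsilon-1$, amplification shows that $V$ is $\epsilon$-DP. So is $H$, which is a function of $V$.

## B Utility analysis of SubHist

The vector $\Phi(Y)$ is nonnegative and sorted, so step 4 does not increase the distance to it. Thus $\ell_1(H,Y)\le\|Z\|_1$, and it suffices to bound $\mathbb E\|Z\|_1$. Note that $1/\eta\le2/(1-\lambda)$.

**Low privacy regime**: For $q_e\le1/2$ we have $\mathbb E|G_e|=2q_e/(1-q_e^2)\le3q_e$. Hence
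$$\mathbb E\|Z\|_1\le3\sum_{r<s}(s-r)q_{r,s}=3\kappa\sum_{r\ge0}e^{-\eta r/32}\sum_{i\ge1}i^{-2}\lesssim\frac u\eta .$$

**High privacy regime**: Let $r\in(t_j,t_{j+1}]$ and $x=\tau w_j/L_j$. The coordinate $Z_r$ is a sum of $L_j$ independent centered variables, each of variance $1/(2\sinh^2(x/2))$. Therefore
$$\mathbb E|Z_r|\le\frac{\sqrt{L_j}}{\sinh(x/2)}\lesssim\sqrt{L_j}\,\min(x^{-1},x^{-3/2}).\tag{6}$$
Since $\omega(r)\le\omega(t_j+\omega(t_j))\le3\omega(t_j)$, we have $\omega(r)/6\le w_j\le\omega(r)$.

Put $r^*=1/(\eta\tau^2)$, $z=r/r^*$ and $L=\log(1/\tau)$. Then $\tau\omega(r)=\tau+\sqrt z+z$.

* If $z\le1$, then $L_j\lesssim L$, and (6) gives $\mathbb E|Z_r|\lesssim L^{3/2}z^{-1/2}$.
* If $z>1$, then $L_j\lesssim L+\log z$, and (6) gives $\mathbb E|Z_r|\lesssim L_j^2z^{-3/2}\lesssim L^2z^{-5/4}$.

In this regime $1/\tau\lesssim u$. Summing over $r$ gives
$$\mathbb E\|Z\|_1\lesssim r^*L^2\lesssim\frac{u^2\log^2(2+u)}\eta .$$
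The same sum bounds $\sum_eq_e$, because a block has fewer than $2w_j$ moves and $2e^{-x}\le1/\sinh(x/2)$. This completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

In this appendix, $\eta=1-\lambda$ and $g=\lceil1/\epsilon\rceil$. We prove three bounds. The last two adapt the hypercube argument of [3, 6].

**(i) $W\gtrsim u$.** We have $\mathbb E|M(\emptyset)|\le W$ and $\mathbb E|M(\{g\})|\ge\lambda g-W$. Group privacy gives $W\ge\lambda g/(1+e^{g\epsilon})\gtrsim u$.

For the other two bounds, let $v\in\{0,1\}^K$ and let $h^v$ have counts $r_i=(K-i+v_i)g$ for $1\le i\le K$. These counts are nonincreasing. Flipping one bit of $v$ moves $h^v$ by distance $g$.

**(ii) If $\epsilon>1$ and $\eta\le1/8$, then $W\gtrsim u/\eta$.** Here $g=1$. Take $K=\lfloor1/(8\eta)\rfloor$, and let $f_i(y)$ be the indicator of $y_{(i)}\ge K-i+1$. Then $\sum_i|f_i(y)-f_i(y')|\le\ell_1(y,y')$. Consequently, for every $v$,
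$$W\ge\sum_i\big|\mathbb Ef_i(M(h^v))-\mathbb Ef_i(S_\lambda(h^v))\big| .\tag{7}$$

If $v_i=0$, then $f_i(S_\lambda(h^v))=0$. If $v_i=1$, it equals one unless label $i$ loses a record, or some label $i-t$ with $t\ge1$ loses at least $t$ records. This has probability at most $K\eta+\sum_{t\ge1}(K\eta)^t<1/2$.

Consider two vectors that differ only in $v_i$, and let $x_0,x_1$ be the corresponding values of $\mathbb Ef_i(M(h^v))$. Privacy gives $x_0\ge e^{-\epsilon}x_1$. So their $i$-th terms in (7) sum to at least $x_0+(1/2-x_1)_+\ge e^{-\epsilon}/2$. Averaging over $v$ gives $W\ge Ke^{-\epsilon}/4\gtrsim u/\eta$.

**(iii) If $\epsilon\le1$, then $W\gtrsim u^2/\eta$.** Take $K=\lfloor\lambda g/(900\eta)\rfloor$, and note that $\lambda g\ge u$. If $K=0$, then $u/\eta<900$ and (i) suffices.

Otherwise, flipping $v_i$ changes $\lambda r_i$ by $\lambda g$, and changes output probabilities by a factor of at most $e^2$. So the two values of $\mathbb E|M(h^v)_{(i)}-\lambda r_i|$ sum to at least $e^{-2}\lambda g$. By averaging, some $v$ has
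$$\sum_{i\le K}\mathbb E|M(h^v)_{(i)}-\lambda r_i|\ge K\lambda g/15 .$$
On the other hand, sorting and the binomial variance give
$$\sum_{i\le K}\mathbb E|S_\lambda(h^v)_{(i)}-\lambda r_i|\le K\sqrt{Kg\lambda\eta}\le K\lambda g/30 .$$
Hence $W\ge K\lambda g/30\gtrsim u^2/\eta$.

**Combining the bounds**: If $\epsilon>1$, then $u<1$, and (i) and (ii) give the theorem. If $\epsilon\le1$, then (iii) gives the term $u^2/\eta$. The term $u/\eta$ follows from (i) when $\eta>1/8$. Otherwise $u>1/2$, and it follows from (iii). ∎

## D Proofs of Theorem 3 and the corollaries

### D.1 Upper bound

For a dataset $x$ of $2n$ records, let $P^*_x$ be the law of the anonymized histogram of $n$ of them, chosen uniformly. Inequalities between laws are pointwise.

**Lemma 4.** *Suppose a mechanism on $2n$ records has output laws $B_x$ with $B_x\ge cP_x^*$, and $B_x\le\Gamma B_{x'}$ for neighbors. Then*
$$N^*(n,\alpha,\epsilon)\le2n+\Big\lceil\frac{2n\Gamma}{c\alpha(e^\epsilon-1)}\Big\rceil .$$

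*Proof.* Let $M_x=(1-\alpha)P^*_x+\alpha B_x$. Then $\alpha B_x\le M_x\le B_x/c$, so $M_x\le\Gamma M_{x'}/(c\alpha)$ for neighbors. Run $M$ on $2n$ records chosen uniformly from $N$, where $N$ is the stated bound. By amplification, the result is $\epsilon$-DP. With probability $1-\alpha$, independently of the data, it is the histogram of $n$ uniformly chosen records. ∎

To construct $B$, run SubHist with $\lambda=1/2$ and a constant privacy cost $\epsilon_*$ large enough that $\mathbb E\|Z\|_1\le1/2$. If $|H|\ge n$, keep $n$ uniformly chosen records of $H$. Otherwise output $\{n\}$.

The events $Z=0$ and $|Y|\ge n$ are independent, and each has probability at least $1/2$. Given both, the output has law $P^*_x$. So Lemma 4 applies with $c=1/4$ and $\Gamma=e^{2\epsilon_*}$.

### D.2 Lower bound

Let $p_\gamma=(1-\gamma,\gamma)$ with $\gamma\le1/n$. Let $\mathcal A$ be the event that the histogram differs from $\{n\}$. For $h(X^n)$, this event has probability zero under $p_0$, and at least $n\gamma(1-\gamma)^{n-1}\ge n\gamma/e$ under $p_\gamma$.

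An accurate mechanism therefore gives $\mathcal A$ probability at most $\alpha$ on the constant dataset drawn from $p_0$. Take $\gamma=3e\alpha/n$. Group privacy gives
$$2\alpha\le\alpha\,\mathbb Ee^{\epsilon\,{\rm Bin}(N,\gamma)}\le\alpha\exp\big(N\gamma(e^\epsilon-1)\big),$$
so $N\gtrsim n/(\alpha(e^\epsilon-1))$.

Next take $\gamma=1/n$. The two input laws are within total variation $N/n$, so $N/n\ge1/e-2\alpha\gtrsim1$. This proves Theorem 3. ∎

### D.3 The corollaries

Let $\mathcal Y$ be the set of histograms with at least $n$ records and at most $k$ labels. For $y\in\mathcal Y$, define a random sequence $T(y)\in[k]^n$ as follows. Give the counts of $y$ uniformly random distinct labels in $[k]$, and draw $n$ records in random order without replacement.

Then $T(h(X^n))$ is distributed as $n$ independent samples from a uniformly permuted $p$. Any algorithm for a symmetric task can be run on it with the same guarantee. Corollary 1 follows, because post-processing does not increase total variation.

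Let $\Pi H$ be a point of $\mathcal Y$ nearest to $H$.

**Lemma 5.** *Let $p$ be a distribution on $[k]$, and let $Y=S_\lambda(h(X^N))$ with $\lambda N=2n$. Let $H$ be any random histogram on the same probability space. Then $T(\Pi H)$ can be coupled with $n$ independent samples from a uniformly permuted $p$ so that, outside an event of probability at most $e^{-n/4}$, they differ in at most $2\ell_1(H,Y)$ entries.*

*Proof.* For neighbors $y,y'\in\mathcal Y$, use the same labels for both. If the extra record is drawn, replace it by a uniform undrawn record. This couples $T(y)$ and $T(y')$ with at most one difference.

Any $y,y'\in\mathcal Y$ are joined within $\mathcal Y$ by a path of length $\ell_1(y,y')$, passing through the coordinatewise maximum of their sorted counts. So $T(y)$ and $T(y')$ can be coupled with at most $\ell_1(y,y')$ differences.

Chernoff's bound gives $\Pr(|Y|<n)\le e^{-n/4}$. Given $|Y|\ge n$, the sequence $T(Y)$ has the required law, and $\ell_1(\Pi H,Y)\le2\ell_1(H,Y)$. When $|Y|<n$, draw the comparison sample afresh. ∎

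Corollary 2 follows from Lemma 5 and Theorem 1, with $\lambda=1/2$ and privacy cost $\epsilon/2$.

## E Proof of Theorem 4

### E.1 Upper bound

Let $\lambda=2n/N$. Given a task-specific $\epsilon$-DP algorithm, run it on $T(\Pi H)$. Changing one entry of its input changes its success probability by at most $\epsilon$. By Lemma 5, it succeeds with probability at least
$$0.9-e^{-n/4}-2\epsilon\,\mathbb E\,\ell_1(H,Y).$$
Since $n$ exceeds a large constant, it suffices to achieve $\mathbb E\,\ell_1(H,Y)\le0.04/\epsilon$. We give two ways, in which $C$ is a large constant.

First, take $N=\lceil Cn\epsilon^{-1/2}\log(2/\epsilon)\rceil$ and run SubHist with privacy cost $\epsilon/2$. Then $u\le4/(C\sqrt\epsilon\log(2/\epsilon))$, and Theorem 1 gives error $O(1/(C\epsilon))$.

Second, take $N=\lceil Cn^2\epsilon\log(2/\epsilon)\rceil$. Run PrivHist [3] with privacy cost $\epsilon/2$ and apply $S_\lambda$ to its output. Using the same sampling coin for each cell shared by two Young diagrams shows that $S_\lambda$ contracts expected distances by a factor $\lambda$. The error is therefore $O(\lambda\sqrt{(N/\epsilon)\log(2/\epsilon)})=O(1/(\sqrt C\epsilon))$.

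### E.2 Lower bound

We construct many tasks that are each easy. Solving all of them from one release forces it to identify the distribution, and a packing argument [24] then applies.

**The distributions**: For a large constant $A$, put
$$K=\Big\lfloor\min\Big(\frac{100}{\sqrt\epsilon},\frac{n\epsilon}{2A}\Big)\Big\rfloor,\qquad\xi=\frac A{nK\epsilon}.$$
For $n\epsilon\ge200A$ we have $K\ge100$ and $K\gtrsim\Lambda$. For $v\in\{0,1\}^K$, let $p_v(i)=(K-i+v_i)\xi$ for $1\le i\le K$, and put the remaining mass on a symbol $0$. Since $K^2\xi\le1/2$, each $p_v$ is a nonincreasing probability vector.

The Gilbert–Varshamov bound gives a set $\mathcal C\subseteq\{0,1\}^K$ with $|\mathcal C|\ge e^{K/8}$ and pairwise Hamming distances at least $K/4$. For distinct $v,v'\in\mathcal C$,
$$\|np_v-np_{v'}\|_1\ge\frac{nK\xi}4=\frac A{4\epsilon}.$$
For samples from $p_v$, the deviation of the count of $0$ is at most the sum of the other deviations. Hence
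$$\mathbb E\,\ell_1(h(X^n),np_v)\le2K\sqrt{nK\xi}\le\frac{200\sqrt A}\epsilon .$$

**The tasks**: For $F\subseteq\mathcal C$, the task is to decide whether $v\in F$ when $p$ is a permutation of $p_v$ with $v\in\mathcal C$. For any other $p$, every answer is acceptable.

The task is trivial if $F$ is empty. Otherwise, the statistic $\min_{v\in F}\ell_1(h(X^n),np_v)$ has sensitivity two. Add Laplace noise of scale $2/\epsilon$ and compare with $A/(8\epsilon)$. This algorithm is $\epsilon$-DP. By Markov's inequality it errs with probability at most $8(200\sqrt A+2)/A\le0.1$.

**Decoding**: Run a universal mechanism on $N$ samples from $p_v$, with $v$ uniform in $\mathcal C$. Let $\pi$ be the posterior law of $v$ given the output. Encode $F$ by signs $\sigma\in\{\pm1\}^{\mathcal C}$. The best average success probability for its task is $\frac12+\frac12\mathbb E|\langle\pi,\sigma\rangle|$, which must be at least $0.8$.

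Averaging over uniform $\sigma$ gives
$$0.6\le\mathbb E\|\pi\|_2\le\sqrt{\mathbb E\|\pi\|_\infty}.$$
So the posterior mode $\hat v$ equals $v$ with probability at least $0.36$.

**Packing**: Let $\mathbf 0$ be the zero vector. Since $d_{\rm TV}(p_v,p_{\mathbf 0})\le K\xi$, samples from these distributions can be coupled to differ in at most $10NK\xi$ entries with probability $0.9$. By group privacy,
$$\Pr_v(\hat v=v)\le0.1+e^{10AN/n}\Pr_{\mathbf 0}(\hat v=v).$$
Averaging over $\mathcal C$ gives $0.26\le e^{10AN/n-K/8}$. Hence $N\gtrsim nK\gtrsim n\Lambda$. ∎

## F Proof of Theorem 5

Constants in this appendix may depend on $d$.

### F.1 Upper bound

Let $x$ consist of $d$ samples of size $2n$. Let $P_x$ be the law of its joint anonymized histogram after sampling at rate $1/2$. Write ${\rm dist}$ for Hamming distance. We claim that for some $\Gamma=\tilde O(n^{(d-1)/(d+1)})$ and all $j\ge1$,
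$$\sum_y\ \sup_{x':\,{\rm dist}(x,x')=j}P_{x'}(y)\le\Gamma^j.\tag{8}$$

**The mechanism**: Assume (8), and put
$$Q_x(y)=\sup_{x'}(2\Gamma)^{-{\rm dist}(x,x')}P_{x'}(y).$$
Its total mass lies in $[1,2]$. Its normalization $\bar Q_x$ thus satisfies $\bar Q_x\ge P_x/2$, and $\bar Q_x\le4\Gamma\bar Q_{x'}$ for neighbors.

Draw from $\bar Q_x$ and keep $n$ uniform records from each sample, returning a fixed output if there are too few. As in Appendix D.1, the resulting law dominates $2^{-d-1}$ times the law of an exact subsample. The proof of Lemma 4 applies, with each of the $d$ samples subsampled separately. It gives $N\lesssim n\Gamma/\epsilon$, as required. It remains to prove (8).

**Smoothing**: For $0\le r,s\le4n$, let $b_r(s)=\binom rs2^{-r}$ and $\beta_r(s)=b_r(s)+n^{-2}$. For $r\ge1$,
$$|b_r(s)-b_{r-1}(s)|=\frac{|r-2s|}r\,b_r(s).$$
If $|r-2s|>\sqrt{6r\log n}$, Hoeffding's inequality bounds this difference by $n^{-3}$. In all cases,
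$$|\beta_r(s)-\beta_{r-1}(s)|\le\sqrt{6\log n/r}\;\beta_r(s).\tag{9}$$

Pad each histogram to $4dn$ labels with zero vectors. Define a measure $\tilde P$ like $P$, but with $\beta_r$ in place of $b_r$ for every label and coordinate. Then $P\le\tilde P$. The mass of $\tilde P$ is $(1+(4n+1)/n^2)^{4d^2n}=O(1)$.

**Cells**: Let $r_0=\lceil24\log n\rceil$. Put each $r\le r_0$ in a class of its own, and group larger $r$ by the value of $\lfloor\sqrt{r\log n}\rfloor$. By (9), we have $\beta_r\le2\beta_{r-1}$ for $r>r_0$, and the $\beta_r$ in one class agree within a constant factor.

A *cell* is a product of $d$ classes. Call it a *boundary cell* if some coordinate is below $r_0$. There are $\tilde O(R^{(d-1)/2})$ boundary cells meeting $[0,R]^d$. In a dataset of at most $4dn$ records, at most $4dn/R$ labels have a count above $R$. Taking $R=n^{2/(d+1)}$ shows that at most $m=\tilde O(n^{(d-1)/(d+1)})$ boundary cells are occupied.

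**Counting**: Let ${\rm dist}(x,x')=j$. Let $x''$ be $x$ together with the $j$ new records of $x'$. Then $P_{x'}\le2^jP_{x''}\le2^j\tilde P_{x''}$.

Undo every addition that takes a count above $r_0$. Each such step costs a factor of at most two. What remains is obtained from $x$ by at most $j$ additions, each to a count that is currently below $r_0$.

The effect of such an addition on the multiset of cells is determined by an occupied boundary cell and a coordinate. So at most $(dm+1)^j$ multisets of cells can arise. Choose one representative dataset for each.

Two outcomes with the same multiset of cells agree outside at most $2j$ labels, and those labels can be matched cell by cell. Their measures $\tilde P$ therefore agree within a factor $O(1)^j$. Summing over the representatives proves (8), with $\Gamma=O(m)$.

### F.2 Lower bound

For a large constant $A$, let $G=\lfloor(n/(2A\log n))^{1/(d+1)}\rfloor$ and $K=G^{d-1}$. Use the labels $z\in[G]^{d-1}$ and one further label $0$. For $v$ uniform in $\{0,1\}^K$, set
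$$p_i(z)=\frac{Az_i^2\log n}n\quad(i<d),\qquad p_d(z)=\frac{v_z}{nK}.$$
Each distribution puts its remaining mass, which is at least $1/2$, on $0$.

Given a count vector $r$, round the numbers $\sqrt{r_i/(A\log n)}$ for $i<d$. If the result lies in $[G]^{d-1}$, call it the *name* of $r$. By Chernoff's bound, with probability $1-o(1)$ a genuine sample gives every label $z$ its correct name, and gives label $0$ no name.

From a histogram, let $\hat z$ be the lexicographically first name of a vector with $r_d>0$, if there is one. For a genuine sample,
$$\Pr(\hat z\text{ exists and }v_{\hat z}=1)\to1-e^{-1/2},\qquad\Pr(\hat z\text{ exists and }v_{\hat z}=0)\to0 .$$
For an accurate mechanism and large $n$, these probabilities are therefore at least $1/3$ and at most $1/50$, respectively.

Switching $v_z$ from $0$ to $1$ amounts to replacing each $0$ in the last sample by $z$, independently with probability at most $2/(nK)$. By group privacy, this multiplies $\Pr(\hat z=z)$ by at most $\exp(2N(e^\epsilon-1)/(nK))$. Summing over $z$ and averaging over $v$ gives
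$$\frac13\le\frac1{50}\exp\Big(\frac{2N(e^\epsilon-1)}{nK}\Big).$$
Hence $N\gtrsim nK/\epsilon=\tilde\Omega(n^{2d/(d+1)}/\epsilon)$. ∎
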